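# Lower bounds and exact ratios for cut-based relaxations of multiway cut and multicut problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far two rounding bounds of Bertsimas, Teo and Vohra can be improved. Their relaxation of the four-terminal multiway cut problem is a sum of minimum cuts and has ratio 4/3. We construct pairs of networks that have the same minimum cut value for every bipartition of the terminals, but whose multiway cuts differ by a factor of at least $64/39-o(1)$ as the number of terminals grows. No relaxation that depends only on these values can therefore have an asymptotic ratio below $64/39>1.64$. For eight terminals, we show that the analogous sum of seven minimum cuts has ratio exactly 56/37, whereas unions of minimum cuts cannot beat 12/7. For multicut problems whose demand graph has no three independent vertices, we show that the worst case ratio of minimum multicut to maximum multiflow is exactly 8/3.

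## 1 Introduction

A *network* consists of an undirected graph $G=(V,E)$, weights $c_e\ge 0$, and terminals $T=\{v_1,\ldots,v_k\}$. A *labeling* assigns a number in $\{1,\ldots,k\}$ to every vertex, with $v_i$ receiving $i$. Its cost is the weight of the edges whose ends have different labels. The least cost $IZ_{MC}$ is the value of a minimum *multiway cut*. For $S\subseteq T$, let $f(S)$ be the value of a minimum cut between $S$ and $T\setminus S$. We call $f$ the *cut function* of the network.

Dahlhaus et al. [7] proved that the problem is NP-hard for $k\ge3$, and approximated it within $2(1-\frac1k)$ by a union of minimum cuts. They report an observation of Alon that other unions give 4/3 for $k=4$ and 12/7 for $k=8$, and they remark that his averaging argument gains nothing for other $k$. Bertsimas, Teo and Vohra [2, Section 4.1] turned the case $k=4$ into a relaxation $(4T)$ with ratio 4/3, and noted that $k=8$ can be treated likewise. The value of $(4T)$ is half the sum of three values of $f$.

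The extended formulation of [2] is equivalent to the simplex relaxation of Călinescu, Karloff and Rabani [4]. Its ratio for large $k$ lies between 1.2325 [5] and 1.2787 [3]. We ask how much of this strength can be obtained from minimum cuts alone. Networks with equal cut functions are said to *mimic* each other [10]. A three-terminal star with unit weights mimics a triangle with weights 1/2, and their multiway cuts have ratio 4/3. We know of no published example with a larger ratio.

In the *multicut problem* we are given a demand graph $H$ on the terminals, and must disconnect the ends of each edge of $H$. Let $\alpha(H)$ be its independence number. Garg, Vazirani and Yannakakis [9] bounded the ratio of minimum multicut to maximum multiflow by $O(\log k)$. The bound $2\alpha(H)(1-\frac1k)$ was proved in [2] relative to a stronger relaxation, and the work of Steurer and Vishnoi [13] gives $O(\log(\alpha(H)+1))$ relative to the multiflow. For $\alpha(H)=2$, growing balls in a random order as in [4] gives the bound 3. Chekuri and Madan [6] obtain a 2-approximation for fixed $\alpha(H)$, but it is not measured against the multiflow.

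The results below concern the strength of particular relaxations and heuristics. They do not improve the best approximation ratios for either problem.

1. Section 2 constructs, for large $k$, mimicking networks whose multiway cuts differ by a factor of at least $64/39-o(1)$. This bounds every extension of $(4T)$ that depends only on the cut function, even a nonlinear one that uses all its values.

2. Section 3 shows that the eight-terminal relaxation formed from seven minimum cuts has ratio exactly $56/37\approx1.514$. The earlier bound was $12/7\approx1.714$.

3. Section 4 shows that, for every $k$, the bounds in [7] are optimal among heuristics that return a union of minimum cuts of the given network. The cuts may be chosen with full knowledge of the instance.

4. Section 5 proves that the worst case ratio of multicut to multiflow for $\alpha(H)\le2$ is exactly 8/3.

Section 6 lists the questions that we leave unresolved.

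## 2 A lower bound for all relaxations based on minimum cuts

In this section we prove the following result.

**Theorem 1** *For every $\epsilon>0$ and all sufficiently large $k$, there are networks $N$ and $N'$ on $k$ terminals that have the same cut function and satisfy*

$$IZ_{MC}(N)\ge\left(\frac{64}{39}-\epsilon\right)IZ_{MC}(N')>0.$$

Suppose that $Z$ depends only on the cut function and that $Z\le IZ_{MC}$ for all networks. Then $Z(N)=Z(N')\le IZ_{MC}(N')$, so $Z$ underestimates $IZ_{MC}(N)$ by at least the factor in the theorem.

Since we can add an isolated terminal, we assume that $k=2n$ is even.

### 2.1 The first network

For each five-element set $I\subseteq\{1,\ldots,k\}$ we define a graph $G_I$. It contains the terminals $v_i$, $i\in I$, and the following vertices, with all indices taken from $I$:

- 20 vertices $a(i;J)$, where $|J|=3$ and $i\notin J$;
- 30 vertices $b(i;P)$, where $|P|=2$ and $i\notin P$;
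- 10 vertices $m(D)$, where $|D|=3$;
- 10 vertices $u(P)$, where $|P|=2$;
- one vertex $w$.

Its edges are as follows.

| Edge | Condition | Weight |
|---|---|---|
| $v_i,\ a(i;J)$ | | 16 |
| $a(i;J),\ b(i;P)$ | $P\subset J$ | 6 |
| $b(i;P),\ m(P\cup\{i\})$ | | 7 |
| $b(i;P),\ u(\{i,j\})$ | $j\in P$ | 5 |
| $u(P),\ w$ | | 5 |

The network $N$ is the union of the graphs $G_I$, with parallel edges retained. The terminals and the vertices $a(i;J)$ and $m(D)$ are shared by all graphs in which they occur. Each $G_I$ has its own copies of the vertices $b$, $u$ and $w$. We abbreviate $a(1;\{2,3,4\})$ to $a(1;234)$, and so on.

**Lemma 2** $IZ_{MC}(N)\ge320\binom k5-O(k^4)$.

The proof restricts a labeling to a few terminals and merges all other labels into one. This device comes from Freund and Karloff [8] and Angelidakis, Makarychev and Manurangsi [1]. Our certificate is a linear programming dual solution, of the kind called label flows in [5].

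**Proof :** Fix a labeling $\ell$. Call $I$ *good* if no vertex $a(i;J)$ of $G_I$ has its label in $I\setminus(J\cup\{i\})$, and no vertex $m(D)$ of $G_I$ has its label in $I\setminus D$. A vertex $a(i;J)$ spoils at most one set $I$, and a vertex $m(D)$ spoils at most $k-4$. Hence all but $O(k^4)$ sets are good. It suffices to show that $\ell$ costs at least 320 on $G_I$ when $I$ is good.

Take $I=\{1,\ldots,5\}$, and write $*$ for any label outside $I$. We orient each edge $e$ and give it a function $h_e$ on the labels. The table gives one edge of each kind. The others are obtained by permuting $I$.

| Edge $e$ | 1 | 2 | 3 | 4 | 5 | $*$ |
|---|---|---|---|---|---|---|
| $v_1\to a(1;234)$ | 16 | 0 | 0 | 0 | 0 | 0 |
| $a(1;234)\to b(1;23)$ | 6 | 0 | 0 | 2 | 0 | 2/3 |
| $b(1;23)\to m(123)$ | 7 | 0 | 0 | 7 | 7 | 7/3 |
| $b(1;23)\to u(12)$ | 5 | 0 | 5 | 0 | 0 | 2 |
| $u(12)\to w$ | 5 | 5 | 0 | 0 | 0 | 2 |

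Since $0\le h_e\le c_e$, an edge $e$ from $z$ to $z'$ costs at least $h_e(\ell(z))-h_e(\ell(z'))$. The total cost is therefore at least $\sum_z\Phi_z(\ell(z))$, where

$$\Phi_z=\sum_{e\text{ leaving }z}h_e-\sum_{e\text{ entering }z}h_e.$$

At a terminal, $\Phi_{v_i}(i)=64$. At the other vertices the values are:

| Vertex $z$ | 1 | 2 | 3 | 4 | 5 | $*$ |
|---|---|---|---|---|---|---|
| $a(1;234)$ | 2 | 2 | 2 | 2 | (0) | 2 |
| $b(1;23)$ | 5 | 5 | 5 | 5 | 5 | 5 |
| $m(123)$ | −7 | −7 | −7 | (−21) | (−21) | −7 |
| $u(12)$ | −10 | −10 | −10 | −10 | −10 | −10 |
| $w$ | −20 | −20 | −20 | −20 | −20 | −20 |

The entries in parentheses do not occur, because $I$ is good. Thus the cost is at least

$$5\cdot64+20\cdot2+30\cdot5-10\cdot7-10\cdot10-20=320.$$

□

### 2.2 Its cut function

**Lemma 3** *Let $|S|=p$ and $q=k-p$. The cut function of $N$ is $f(S)=F(p)$, where*

$$F(p)=\frac{k-4}{3}\,pq\,\bigl[\,8(k-2)(k-3)+7(p-1)(q-1)\,\bigr].\tag{1}$$

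**Proof :** We identify terminals with their indices. Let $N_1$ count the sets $I$ that $S$ splits into parts of sizes 1 and 4, and let $N_2$ count those split into sizes 2 and 3. We first show that

$$f(S)=64N_1+124N_2.\tag{2}$$

*Upper bound.* Place each nonterminal vertex by a weighted majority vote, in which each terminal votes for its own side.

- At $a(i;J)$, terminal $i$ has two votes and each member of $J$ has one.
- At $b(i;P)$, terminal $i$ has three votes, each member of $P$ has two, and the other two members of $I$ have one each.
- At $m(D)$, each member of $D$ has one vote.
- At $u(P)$, each member of $P$ has two votes, and the other members of $I$ have one each.
- At $w$, each member of $I$ has one vote.

All totals are odd, and the vote at a shared vertex does not depend on $I$. If $I$ is not split, no edge of $G_I$ is cut. A single terminal never wins a vote, so a split into sizes 1 and 4 costs $4\cdot16=64$.

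Now let $I=\{1,\ldots,5\}$ be split into $\{1,2\}$ and $\{3,4,5\}$. Throughout this proof, $\{i,i'\}=\{1,2\}$ and $\{r,s,t\}=\{3,4,5\}$. The vertices that join terminals 1 and 2 are $a(i;i'rs)$, $b(i;i'r)$, $m(12r)$ and $u(12)$. The numbers of cut edges of the five kinds are 2, 6, 3, 6 and 1. Their weight is $32+36+21+30+5=124$.

*Lower bound.* The graphs $G_I$ are edge-disjoint, so it suffices to find flows of values 64 and 124 in $G_I$.

Observe that the six vertices $b(j;P)$ can simultaneously send up to $32/3$ units each to $v_j$. Each divides its amount equally between its two neighbors $a(j;J)$. An edge of weight 6 then carries at most $16/3$, and an edge of weight 16 carries at most 16. The same holds for flow in the opposite direction.

For the split $\{1\}$ against the rest, send $32/3$ from $v_1$ to each $b(1;jl)$. This vertex passes $16/3$ to $m(1jl)$, and $8/3$ to each of $u(1j)$ and $u(1l)$. Each $b(j;1l)$ then receives $8/3$ from $m(1jl)$ and $8/3$ from $u(1j)$. By the observation, it can forward this to $v_j$. The flow has value 64.

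For the split $\{1,2\}$ against the rest, put the indicated amount on every arc of each listed form.

| Arc | Flow | Arc | Flow |
|---|---|---|---|
| $v_i\to a(i;345)$ | 16 | $b(i;rs)\to m(irs)$ | 7 |
| $v_i\to a(i;i'rs)$ | 46/3 | $b(i;rs)\to u(ir)$ | 13/6 |
| $a(i;345)\to b(i;rs)$ | 16/3 | $m(12r)\to b(r;12)$ | 7 |
| $a(i;i'rs)\to b(i;rs)$ | 6 | $m(irs)\to b(r;is)$ | 7/2 |
| $a(i;i'rs)\to b(i;i'r)$ | 14/3 | $u(ir)\to b(r;is)$ | 14/3 |
| $b(i;i'r)\to m(12r)$ | 7/2 | $u(12)\to w$ | 5 |
| $b(i;i'r)\to u(ir)$ | 5 | $w\to u(rs)$ | 5/3 |
| $b(i;i'r)\to u(12)$ | 5/6 | $u(rs)\to b(r;st)$ | 5/6 |

All capacities are respected. Flow is conserved at every nonterminal vertex except $b(r;12)$, $b(r;is)$ and $b(r;st)$, which receive $7$, $49/6$ and $5/3$ respectively. These amounts are below $32/3$, so they can be forwarded to $v_r$. The value is $2(16+46)=124$. This proves (2).

Finally, count the pairs $(j,l)\in S\times(T\setminus S)$ inside each $I$ to obtain

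$$4N_1+6N_2=pq\binom{k-2}{3}.$$

We also have

$$N_2=\binom p2\binom q3+\binom p3\binom q2=\frac{k-4}{3}\binom p2\binom q2.$$

Substituting these into $f(S)=16(4N_1+6N_2)+28N_2$ gives (1). □

### 2.3 A second network with the same minimum cuts

**Lemma 4** *There is a network $N'$ with cut function (1) and $IZ_{MC}(N')\le2F(n)$.*

**Proof :** For $1\le r\le n$, let $Q_r$ be a clique with unit weights on $k$ new vertices, the $i$th of which is joined to $v_i$ by an edge of weight $k-r$. Cutting all clique edges gives a multiway cut of weight $\binom k2$.

Let $|S|=p\le n$. The best cut that puts $p'$ clique vertices on the side of $S$ costs

$$(k-r)|p-p'|+p'(k-p').$$

This is concave in $p'$ on either side of $p$, so the minimum occurs at $p'\in\{0,p,k\}$. Hence the cut function of $Q_r$ is $p\,(k-\max(r,p))$ for $p\le n$.

We write $F$ as a nonnegative combination of these functions. Put $g(p)=F(p)/p$, regarded as a polynomial in $p$. From (1),

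$$g''(p)=\frac{7(k-4)}{3}\,(2k-6q)<0\qquad\text{for }p\le n.$$

Since $F(p)=F(k-p)$, we have $F'(n)=0$, and therefore $g'(n)=-g(n)/n$. Define

$$\Delta_0=0,\qquad \Delta_p=g(p)-g(p+1)\quad(1\le p<n),\qquad \Delta_n=g(n)/n.$$

Concavity gives $\Delta_1\le\cdots\le\Delta_n$. Cut functions are subadditive, so $F(2)\le2F(1)$ and $\Delta_1\ge0$. Thus $\lambda_r=\Delta_r-\Delta_{r-1}$ is nonnegative for $1\le r\le n$. Moreover,

$$g(p)=\sum_{r=1}^n\lambda_r\,(k-\max(r,p)),\qquad p=1,\ldots,n,$$

because the two sides agree at $p=n$ and have the same successive differences.

Let $N'$ be the union of the networks $Q_r$, scaled by $\lambda_r$ and sharing only their terminals. Its cut function is $F$ for $p\le n$, and hence for all $p$ by symmetry. Also,

$$IZ_{MC}(N')\le\binom k2\sum_r\lambda_r=\binom k2\frac{F(n)}{n^2}\le2F(n).$$

□

**Proof of Theorem 1 :** Lemma 2 gives $IZ_{MC}(N)\ge\frac83k^5-O(k^4)$. By (1), $F(n)=\frac{13}{16}k^5+O(k^4)$. Lemma 4 then gives

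$$0<F(1)\le IZ_{MC}(N')\le\frac{13}{8}k^5+O(k^4).$$

The leading coefficients have ratio $\frac83\cdot\frac8{13}=\frac{64}{39}$. □

## 3 The exact ratio of the eight-terminal relaxation

In this section we index eight terminals by $\mathbb F_2^3$. For each of the seven nonzero vectors $p$, let $S_p=\{v_i:\langle p,i\rangle=1\}$. Consider

$$\begin{aligned}
(8T)\quad Z_{8T}=\min\ &\sum_{(u,v)\in E}c(u,v)\,x(u,v)\\
\text{subject to}\quad &4x(u,v)\ge\sum_{p\ne0}|y^p(u)-y^p(v)|;\quad (u,v)\in E,\\
&y^p(v_i)=\langle p,i\rangle\in\{0,1\};\quad \forall\, i,p,\\
&0\le y^p(u)\le1.
\end{aligned}$$

The eight-terminal program is not written out in [2]. We take this one because, like $(4T)$, its value is a sum of minimum cuts:

$$Z_{8T}=\frac14\sum_{p\ne0}f(S_p).$$

Every pair of terminals is separated by four of the sets $S_p$, so $Z_{8T}\le IZ_{MC}$.

**Theorem 5** *Every network with eight terminals satisfies $IZ_{MC}\le\frac{56}{37}Z_{8T}$. A multiway cut within this bound can be obtained from seven minimum cuts. There is a network with $IZ_{MC}=\frac{56}{37}Z_{8T}>0$.*

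Following Karger et al. [12], we embed the network in a fixed space and partition that space. Here the space is the cube $\{0,1\}^7$.

The eight *codewords* $h_i=(\langle p,i\rangle)_{p\ne0}$ have even weight and pairwise Hamming distance 4. Call the distance of a word from the nearest codeword its *level*. By parity, the ends of a cube edge lie on consecutive levels. Let $e_p$ denote a unit vector. There are four levels.

- Level 0 consists of the 8 codewords.
- Level 1 consists of the 56 words $h_i+e_p$. We denote such a word by $(i,J)$, where $J=\{j:\langle p,i+j\rangle=1\}$ is an affine plane that misses $i$.
- A word $h_i+e_p+e_q$ of level 2 has three nearest codewords: $h_i$, and the two $h_j$ with $\langle p,i+j\rangle=\langle q,i+j\rangle=1$. It lies on a shortest path between any two of them, so it is their coordinatewise majority. There are $8\cdot21/3=56$ such words, one for each triple of terminals.
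- Level 3 consists of the remaining 8 words. They are the complements of the codewords, and each has seven nearest codewords.

The neighbors of $(i,J)$ on level 2 are the six triples $\{i,j,l\}$ with $j,l\in J$.

### 3.1 The rounding

**Randomized rounding heuristic**

1. Find a minimum cut for each $S_p$. Map each vertex to the word that records its sides in the seven cuts, so that $v_i$ maps to $h_i$. Give $h_i$ the label $i$.
2. With probability $16/37$, give all other words one common label, chosen uniformly.
3. Otherwise, order the terminals uniformly at random, and label each word by the first of its nearest codewords.
4. Give each vertex the label of its word.

**Proof of the upper bound :** Step 2 cuts an edge between levels 0 and 1 with probability $7/8$, and cuts no other cube edge.

In Step 3, the sets of nearest codewords at the two ends of a cube edge are nested. Their sizes are $(1,1)$, $(1,3)$ or $(3,7)$, according to the levels. The edge is cut with probability $0$, $2/3$ or $4/7$ respectively.

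Since $\frac{16}{37}\cdot\frac78=\frac{21}{37}\cdot\frac23=\frac{14}{37}$, each cube edge is cut with probability at most $14/37$. Two words at distance $d$ thus receive different labels with probability at most $14d/37$. The weighted sum of these distances over $E$ is $\sum_pf(S_p)=4Z_{8T}$. The expected cost is therefore at most $\frac{56}{37}Z_{8T}$. The heuristic has only $8+8!$ outcomes, so the best one can be found by enumeration. □

### 3.2 A tight example

**Proof of the lower bound :** Take the subgraph of the cube on levels 0, 1 and 2. Give weight 32 to the 56 edges between levels 0 and 1, and weight 7 to the 336 edges between levels 1 and 2. The seven coordinate cuts partition the edges, so

$$Z_{8T}\le\frac{56\cdot32+336\cdot7}{4}=1036=28\cdot37.$$

We show that every labeling costs at least $1568=28\cdot56$.

Every edge has exactly one end on level 1, and we count its cost there. For a vertex $(i,J)$, let $n_r$ be the number of neighboring triples with label $r$. If the vertex has label $i$, its cost is $7(6-n_i)$. Call this amount its *base cost*. If it has label $r\ne i$, its cost is $32+7(6-n_r)$. In the latter case it saves at most $7n_r-32$ on the base cost. The saving is at most 10 if $n_r=6$, at most 3 if $n_r=5$, and negative otherwise.

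Call a triple *foreign* if its label is not one of its members, and let $\phi$ be the number of foreign triples. For each member $i$, a triple has two neighbors of the form $(i,J)$. The base costs therefore add up to

$$7\bigl(336-2(56-\phi)\bigr)=1568+14\phi.$$

It remains to pay for all savings with 14 units from each foreign triple. Let $\{i,j,l\}$ be foreign, with label $r$.

- If $r=i+j+l$, the triple pays $7/3$ to each of its six neighbors.
- Otherwise, exactly one of the two planes that contain $j,l$ and miss $i$ contains $r$. The same holds with $j$ or $l$ in the role of $i$. The triple pays $10/3$ to each of the three neighbors whose plane contains $r$, and $4/3$ to each of the other three.

Consider a vertex $(i,J)$ with label $r\ne i$ and $n_r\ge5$.

Suppose $r\in J$. Three of its neighboring triples do not contain $r$. None of them has sum $r$, since $i+j+l\notin J$ for $j,l\in J$. Each of these triples that has label $r$ pays it $10/3$. The vertex receives at least 10 if $n_r=6$, and at least $20/3$ if $n_r=5$.

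Suppose $r\notin J$. Then every neighboring triple with label $r$ is foreign. The vector $i+r$ is a nonzero direction of $J$, so exactly two pairs $\{j,l\}\subset J$ have $i+j+l=r$. The vertex receives $2\cdot\frac73+4\cdot\frac43=10$ if $n_r=6$, and at least $10-\frac73$ if $n_r=5$.

In all cases the payments cover the saving. □

## 4 The limit of unions of minimum cuts

In this section we show that the improvement in Theorem 5 cannot be obtained by taking a union of minimum cuts. Put

$$\rho_4=\frac43,\qquad\rho_8=\frac{12}{7},\qquad\rho_k=2\Bigl(1-\frac1k\Bigr)\quad\text{for all other }k\ge2.$$

These are the bounds achieved in [7].

We use a theorem of Jaeger, Khelladi and Mollard [11]. If a family of cuts covers all edges of the complete graph $K_k$, then the sizes of the cuts sum to at least $(k-1)^2$, except that the bound is 8 for $k=4$ and 48 for $k=8$. In every case this bound equals $\rho_k\binom k2$.

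**Theorem 6** *For every $k\ge2$ and $\epsilon>0$ there is a network with $k$ terminals and $IZ_{MC}>0$ that has the following property. Every multiway cut that is a union of minimum cuts for bipartitions of $T$ has weight at least $(\rho_k-\epsilon)IZ_{MC}$.*

**Proof :** Let $\sigma(S)=\sum_{v_l\in S}2^l$ and $L=\sigma(T)$, and let $\eta>0$ be small. For each $i<j$, join $v_i$ to $v_j$ by a path with $L$ new internal vertices and edges $e_0,\ldots,e_L$, in this order. Give $e_r$ the weight $1+\eta(r^2-Lr)$. Join each internal vertex to each terminal $v_l$ by a light edge of weight $\eta2^l$. Cutting all light edges and one edge of each path shows that $IZ_{MC}\le\binom k2+O(\eta)$.

The paths meet only at terminals, so a minimum cut treats them independently. For small $\eta$, it contains exactly one edge of a path whose ends it separates, and no edge of any other path.

Suppose $v_i\in S$ and $v_j\notin S$. Cutting their path at $e_r$ costs, including light edges,

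$$1+\eta\bigl[r^2-Lr+r(L-\sigma(S))+(L-r)\sigma(S)\bigr]
=1+\eta\bigl[(r-\sigma(S))^2+\sigma(S)(L-\sigma(S))\bigr].$$

The unique best choice is $r=\sigma(S)$. Since $\sigma$ is injective, minimum cuts for different bipartitions share no path edge.

If a union of such cuts is a multiway cut, its bipartitions separate every pair of terminals. By [11], the union contains at least $\rho_k\binom k2$ path edges. Each has weight $1-O(\eta)$. Taking $\eta$ small enough proves the theorem. □

## 5 An exact bound for the multicut problem with $\alpha(H)\le2$

In this section we use the classical relaxation, called $(M1)$ in [2], in its path form:

$$\begin{aligned}
(M1)\quad Z_{M1}=\min\ &\sum_{e\in E}c_ex_e\\
\text{subject to}\quad&\sum_{e\in P}x_e\ge1;\quad P\text{ a path joining the ends of an edge of }H,\\
&x_e\ge0.
\end{aligned}$$

By duality, $Z_{M1}$ is the value of a maximum multiflow. Let $IZ_M$ be the value of a minimum multicut.

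**Theorem 7** *If $\alpha(H)\le2$, then $IZ_M\le\frac83Z_{M1}$. The constant cannot be reduced, even when $H$ is the disjoint union of two cliques.*

### 5.1 The rounding

We may assume that $H$ has an edge. Let $x$ be optimal. Regard each edge $e$ as a segment of length $x_e$, and let $d$ be the shortest path distance between points of these segments. No point is at distance less than $1/2$ from three terminals, since they would be independent in $H$.

In particular, each terminal is at distance less than $1/2$ from at most one other terminal. Make each such pair a *group*, and make each remaining terminal a group by itself. No group contains an edge of $H$. For a group $g$ and a point $u$, put

$$z_g(u)=\max\{0,\,1-2d(u,g)\}.$$

At every point at most two coordinates are positive. At a terminal, the coordinate of its own group is 1 and all others are 0.

We label each point by a group or by $*$. In the two rules below, $g$ and $h$ are distinct groups that include all positive coordinates of the point. The same random choices are used at all points.

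1. With probability $1/3$, choose $\theta$ uniformly in $(1/2,1)$. Use label $g$ if $z_g-z_h>\theta$, label $h$ if $z_h-z_g>\theta$, and label $*$ otherwise.

2. With probability $2/3$, choose $\theta$ uniformly in $(0,1)$ and order the groups uniformly at random. Use label $*$ if $z_g+z_h<\theta$. Otherwise, use the later of $g,h$ if its coordinate exceeds the other by more than $\theta/2$, and use the earlier one if it does not.

When fewer than two coordinates are positive, neither rule depends on the choice of $g$ and $h$.

**Proof of the upper bound :** Each terminal receives the label of its group. Hence the edges whose ends have different labels form a multicut.

Divide an edge into finitely many pieces on which all coordinates are linear. On one piece, of length $\delta$, all coordinates other than some $z_g,z_h$ vanish. Put $s=z_g+z_h$ and $t=z_g-z_h$, and let $\Delta$ denote the change along the piece. The label can change only when $s$ or $t$ crosses a threshold.

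The only threshold for $s$ is $\theta$ in Rule 2. It is crossed with overall probability at most $\frac23|\Delta s|$.

In Rule 2, the threshold for $t$ is $\theta/2$ or $-\theta/2$, according to the order. It is therefore uniform on $(-1/2,1/2)$. In Rule 1, the thresholds for $t$ are $\theta$ and $-\theta$, which have density 2 on $(1/2,1)$ and $(-1,-1/2)$. After weighting by the probabilities of the rules, the density is $2/3$ on all three intervals. Thus $t$ crosses a threshold with probability at most $\frac23|\Delta t|$.

The ends of the piece consequently receive different labels with probability at most

$$\frac23\bigl(|\Delta s|+|\Delta t|\bigr)=\frac43\max\{|\Delta z_g|,|\Delta z_h|\}\le\frac83\,\delta.$$

Summing over the pieces, edge $e$ is cut with probability at most $\frac83x_e$. □

### 5.2 A tight example

**Proof of the lower bound :** Let $H$ consist of cliques on $s_1,\ldots,s_n$ and on $t_1,\ldots,t_n$. The graph $G$ has one further vertex $o$ and, for each pair $(i,j)$, a vertex joined to $s_i$, $t_j$ and $o$ by edges of unit weight. A path between two terminals of the same clique has at least four edges. Thus $x_e=1/4$ is feasible, and $Z_{M1}\le3n^2/4$.

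After a multicut is removed, each component contains at most one $s_i$ and at most one $t_j$. Hence, for all but at most $3n$ pairs $(i,j)$, the vertices $s_i,t_j,o$ lie in three different components. For each of these pairs, two of its three edges are cut. Therefore $IZ_M\ge2(n^2-3n)$, and

$$\frac{IZ_M}{Z_{M1}}\ge\frac83\Bigl(1-\frac3n\Bigr).$$

□

**Remark:** The relaxation $(M2)$ of [2] satisfies $Z_{M2}\ge Z_{M1}$. For $\alpha(H)=2$ and $k\ge4$, Theorem 7 therefore improves its bound from $4(1-\frac1k)$ to $8/3$. We prove tightness only for $(M1)$.

## 6 Concluding remarks

We have determined the ratio of $(8T)$, the best ratio of unions of minimum cuts for every $k$, and the multicut to multiflow ratio for $\alpha(H)\le2$. Theorem 1 is a lower bound only. It shows that the ratio 4/3 of $(4T)$ cannot be maintained for large $k$ by any use of the minimum cut values, but we have not determined the limiting ratio between mimicking networks. We also leave open the exact ratio of $(M2)$ for $\alpha(H)=2$, and that of $(M1)$ for $\alpha(H)\ge3$.
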